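# How early can value iteration be stopped? Exact limits of stabilizing stopping rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping criteria for value iteration (VI) aim to certify stability with fewer iterations than an a priori bound requires. We determine how many they can save in the worst case. We consider exact, undiscounted VI started from zero, on the class of deterministic systems whose stage cost is at least $\sigma(x)$ and whose optimal cost is at most $\gamma\sigma(x)$, with $\gamma\ge3$. A rule is deterministic and memoryless, and may inspect the computed value functions at all states, but not the model. We prove that some rule stabilizes the whole class within $N$ iterations if and only if $\gamma(1-1/\gamma)^{N-2}<2$. The best rule thus needs about $\gamma\ln(\gamma/2)$ iterations, against $\gamma\ln\gamma$ for a number fixed in advance. We also find the exact threshold when the rule may return to an earlier policy, and the optimal decay rate and worst-case cost among rules that use only the ratios $V_i(x)/\sigma(x)$. Finally, we prove a converse theorem: a stabilizing rule that sees values only at the current state and applies the last policy can stop only when a residual is small.

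## 1. Introduction

Value iteration (VI) approximates an optimal value function by a sequence $V_1,V_2,\dots$, and each term comes with a feedback policy. Early policies may fail to stabilize the plant, while later ones cost more to compute. Granzotto et al. (2020) studied this tradeoff for undiscounted problems. They stop VI when the residual $V_n-V_{n-1}$ falls below a state-dependent tolerance, and derive stability and near-optimality from stabilizability and detectability bounds. In their example, the test is passed in under a tenth of the iterations prescribed by an earlier a priori estimate.

We ask how far this approach can be taken. A better criterion might use the whole history of the iteration, compare values at different states, or stop at different times in different states. Showing that a particular test or horizon fails says nothing about such criteria. We therefore optimize over all of them, under global linear bounds with ratio $\gamma\ge3$. With $q:=1-1/\gamma$, the results are as follows.

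- A stabilizing rule with at most $N$ iterations exists exactly when $\gamma q^{N-2}<2$. If it may apply a policy up to $b\le N-2$ iterations old, the condition becomes $\gamma q^{N-b-2}<b+2$ (Theorem 1).
- Among rules that use only the ratios $V_i(x)/\sigma(x)$, the best decay rate is the root of an explicit polynomial. The same root gives the best worst-case cost (Theorem 2).
- A stabilizing rule that uses values only at the current state, and applies the last policy, must pass a residual test whenever it stops. This holds on every plant (Theorem 3).

Section 2 defines the plants and the rules. Section 3 designs two rules, and Section 4 states the main results. Examples are given in Section 5, concluding remarks in Section 6 and proofs in Section 7.

**Prior literature.** Granzotto et al. (2026) extend the sufficient conditions of Granzotto et al. (2020) to discounted costs and nonzero initializations. The closest tight results concern model predictive control with a fixed horizon $N$. There, stability holds when $\gamma q^{N-1}<1$ (Grüne et al., 2010), and Grüne (2009, Theorem 5.3) constructs plants showing that the underlying criterion is tight. Köhler et al. (2023) extend this analysis to detectable costs and terminal costs. Our counterexamples borrow Grüne's idea of realizing a sequence of stage costs by a chain of states. The new difficulty is that the horizon reacts to the plant being built.

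Jahn and Pannek (2011) give sufficient conditions for adaptive horizons, using predicted states and memory. With memory, a horizon of about $2\gamma\ln2$ suffices if half of each optimal input sequence is applied (Grüne et al., 2010). Such schemes are outside our class. The benefit of keeping earlier VI policies was shown by Scherrer and Lesner (2012) for discounted problems with approximation errors. We know of no earlier stability lower bound that covers all stopping rules.

**Notation.** We fix a real $\gamma\ge3$ and write $q:=1-1/\gamma$ and $S_n:=1+q+\dots+q^{n-1}=\gamma(1-q^n)$, with $S_0=0$. The index of $V_n$ counts iterations, so our $n$ is $d+1$ in Granzotto et al. (2020).

## 2. Problem Statement

Consider the system
$$x^+=f(x,u),\qquad x\in\mathbb R^{n_x},\quad u\in\mathcal U(x)\neq\emptyset,$$
with stage cost $\ell(x,u)\ge0$. We call $(f,\mathcal U,\ell)$ a *plant*, and denote its optimal undiscounted infinite-horizon cost by $V_\infty$. VI generates
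$$V_0:=0,\qquad V_n(x):=\min_{u\in\mathcal U(x)}\{\ell(x,u)+V_{n-1}(f(x,u))\}.\tag{1}$$
The minimizers in (1) are called *greedy at iteration $n$*. As $V_n$ is the optimal $n$-stage cost, we have $V_{n-1}\le V_n\le V_\infty$. The *residual* is $r_n:=V_n-V_{n-1}$.

Fix $n_x\ge2$ and a continuous, positive definite, radially unbounded function $\sigma:\mathbb R^{n_x}\to\mathbb R_{\ge0}$. All plants satisfy the following.

**Standing Assumption.** The finite- and infinite-horizon minima are attained. For all $x$ and $u\in\mathcal U(x)$,
$$\sigma(x)\le\ell(x,u),\qquad V_\infty(x)\le\gamma\sigma(x).\qquad\square$$

After rescaling $\sigma$, these are the conditions under which Granzotto et al. (2020) obtain global exponential stability, with $\gamma=\bar a_V/a_W$.

**Definition.** A *rule with rollback* $b\in\{0,1,\dots\}$ is a map that receives a state $x\ne0$ and the functions $V_1,\dots,V_i$. It either continues, or halts and returns an index $n$ with $\max\{1,i-b\}\le n\le i$. A *stopping rule* is a rule with $b=0$. A rule

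- has *budget* $N$ if it halts by iteration $N$, for every plant and every $x\ne0$;
- is *local* if it uses only $x,V_1(x),\dots,V_i(x)$;
- is *scale-free* if it uses only $V_1(x)/\sigma(x),\dots,V_i(x)/\sigma(x)$. $\square$

A rule may depend on $\gamma$ and $\sigma$, and needs no regularity. At a state $x\neq0$, we run it for $i=1,2,\dots$ until it returns $n$, and apply an input that is greedy at iteration $n$. At the origin we use $n=2$, which keeps the state there at no cost.

As in Granzotto et al. (2020), every choice of greedy inputs defines a closed-loop solution $x_0,x_1,\dots$. Its running cost is $V^{\rm run}:=\sum_t\ell(x_t,u_t)$. A rule is *stabilizing* if, for every plant, it halts at each $x\neq0$ and all solutions converge to the origin. Our lower bounds use only this weak requirement, whereas our rules ensure exponential stability.

The test
$$r_n(x)\le\varepsilon\sigma(x)\tag{2}$$
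gives two stopping rules. The *global* one waits until (2) holds at all states simultaneously. The *local* one checks (2) at the current state only. The stability proof of Granzotto et al. (2020) uses (2) only at the current state, so it covers both rules when $0<\varepsilon<1/\gamma$. Our definition also includes any other tolerance, checked on any set of states.

## 3. Stopping rule design

### 3.1 Key observation

For $n\ge2$, define the *multi-step residual*
$$E_n(x):=\min_{1\le k<n}\frac{V_n(x)-V_k(x)}{q^{k-n}-1}.$$
Taking $k=n-1$ shows that $E_n\le(\gamma-1)r_n$.

**Proposition 1.** The following holds for every plant and every $x$.

(i) For $n\ge1$, $V_\infty(x)-V_{n-1}(x)\le\gamma r_n(x)$. Equivalently,
$$V_\infty(x)-V_n(x)\le q\,\big(V_\infty(x)-V_{n-1}(x)\big).$$
In particular, $V_\infty(x)\le\gamma V_n(x)/S_n$.

(ii) If $n\ge2$ and $u$ is greedy at iteration $n$, then
$$V_\infty(x)\le\ell(x,u)+V_\infty(f(x,u))\le V_n(x)+E_n(x).\qquad\square$$

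Item (i) is essentially known. Its proof is that of Granzotto et al. (2020), and the geometric rate goes back to Lincoln and Rantzer (2006). Item (ii) suggests our first rule: stop when $E_n$ is small compared with $\sigma$.

### 3.2 A rule for a given budget

Given $b\ge0$ and $N\ge b+2$, put $m:=b+2$ and $K:=N-m$. Let $\rho$ be the positive root of
$$1+\rho+\dots+\rho^{m-1}+\rho^mS_K=\gamma.\tag{3}$$
The left side increases with $\rho$. It equals $S_N<\gamma$ at $\rho=q$, and $m+\gamma-\gamma q^K$ at $\rho=1$. Hence
$$\rho>q,\qquad\text{and}\qquad \rho<1\iff\gamma q^K<m.\tag{4}$$
Set $\lambda:=\min\{\rho,1\}$ and define the weights
$$c_i:=S_i\quad(0\le i\le K),\qquad c_i:=1+\lambda c_{i-1}\quad(K<i\le N).$$
With $K':=\max\{K,1\}$, let
$$W(x):=\min\Big\{\sigma(x),\ \min_{K'\le i\le N-1}\frac{V_i(x)}{c_i}\Big\}.$$

**Rule $\mathsf R_{N,b}$.** Perform $N-1$ iterations. If $V_n(x)=c_nW(x)$ for some $n$ with $K'<n\le N-1$, return the largest such $n$. Otherwise, perform one more iteration and return $N$.

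This rule is scale-free and has budget $N$. It goes back by at most $N-2-K=b$ iterations.

## 4. Main results

### 4.1 Stability versus computation

The first theorem covers all rules, local or not.

**Theorem 1.** Let $b\ge0$ and $N\ge b+2$. A stabilizing rule with budget $N$ and rollback $b$ exists if and only if
$$\gamma q^{N-b-2}<b+2.\tag{5}$$
In that case, $\mathsf R_{N,b}$ is one. If $\gamma q^{N-b-2}>b+2$, then for every rule with this budget and rollback there are a plant and an initial state from which no solution converges. $\square$

For $b+2\le\gamma$, the least budget is therefore
$$N^\star(b)=b+3+\left\lfloor\frac{\ln(\gamma/(b+2))}{\ln(1/q)}\right\rfloor=b+\gamma\ln\frac{\gamma}{b+2}+O(\ln\gamma).\tag{6}$$
The fixed-horizon condition $\gamma q^{N-1}<1$ is first met at $N=2+\lfloor\ln\gamma/\ln(1/q)\rfloor$. Thus, in the worst case, no stopping rule saves more than $\gamma\ln2$ out of about $\gamma\ln\gamma$ iterations. Reducing the budget to $O(\gamma)$ requires a rollback proportional to $\gamma$.

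Since $\mathsf R_{N,b}$ is local, knowing the value functions at other states does not reduce the budget. The last assertion of the theorem shows that, except possibly at equality in (5), the choice among greedy inputs does not help either.

### 4.2 Policy performance guarantees

Above the threshold, the root of (3) quantifies what each further iteration achieves.

**Theorem 2.** Let $N\ge b+2$, suppose that (5) holds, and let $w:=\frac1{1-\rho}-\gamma>0$.

(i) Under $\mathsf R_{N,b}$, every solution of every plant satisfies
$$\sigma(x_t)\le\gamma\rho^t\sigma(x_0),\qquad V^{\rm run}\le\frac{\sigma(x_0)}{1-\rho},\qquad V^{\rm run}\le V_\infty(x_0)+\frac w\rho\,\sigma(x_0).$$

(ii) For every scale-free rule with budget $N$ and rollback $b$, some plant has a solution with $x_0\ne0$ and
$$\sigma(x_t)\ge\rho^t\sigma(x_0)\ \text{ for all }t,\qquad V^{\rm run}\ge\frac{\sigma(x_0)}{1-\rho}\ge V_\infty(x_0)+w\,\sigma(x_0).\qquad\square$$

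Among scale-free rules, the optimal decay rate is exactly $\rho$, and the optimal worst-case value of $V^{\rm run}/\sigma(x_0)$ is exactly $1/(1-\rho)$. The optimal excess cost is determined within the factor $1/\rho<\gamma/(\gamma-1)$.

Equation (3) can be rewritten as $(\rho-q)(1+\dots+\rho^{m-1})=\rho^mq^{K}$. For fixed $\gamma$ and $b$, this gives $w\sim\gamma^2q^N/S_{b+2}$ as $N\to\infty$. The corresponding fixed-horizon bound of Grüne et al. (2010) is asymptotic to $\gamma^2q^N$. Asymptotically, a scale-free stopping rule can therefore improve on that bound by a factor of at most $1+q<2$.

### 4.3 Necessity of a residual test

The results so far leave open that a rule stops very early on benign plants. For local stopping rules, we prove a restriction that holds on every plant. Define
$$D_n(x):=\max\Big\{r_1(x),\dots,r_n(x),\ \frac{V_n(x)-V_1(x)}{\gamma-2}\Big\}.$$
Since $V_n\le\gamma V_1$, we have $D_n\le\frac{\gamma-1}{\gamma-2}\max_{k\le n}r_k$.

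**Theorem 3.**

(i) Let $\theta\in(0,1)$. Stopping at the first $n\ge2$ with $E_n(x)\le\theta\sigma(x)$ is stabilizing, with
$$\sigma(x_t)\le\gamma\Big(1-\frac{1-\theta}\gamma\Big)^t\sigma(x_0),\qquad V^{\rm run}\le\frac{V_\infty(x_0)}{1-\theta}.$$

(ii) Suppose that a stabilizing local stopping rule halts at iteration $n$, at a state $x\ne0$ of any plant. Then $n\ge2$ and
$$V_\infty(x)-V_n(x)\le E_n(x)<2D_n(x).\qquad\square$$

Suppose that $r_k(x)\le\sigma(x)$ for all $k$. This holds, for instance, when some input keeps the state at $x$ at cost $\sigma(x)$. The sufficient and the necessary tolerance then differ by a factor of at most $2(\gamma-1)/(\gamma-2)$ as $\theta\to1$. At such a state, a local rule designed only for stability must still compute $V_\infty(x)$ to within a fraction $O(1/\gamma)$ of its a priori bound $\gamma\sigma(x)$.

The theorem limits how much the local version of (2) can be improved.

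**Corollary 1.** Let $n_\varepsilon(x)$ be the first $n$ for which (2) holds at $x$.

(i) Stopping at $n_\varepsilon(x)$ is stabilizing if $0<\varepsilon<1/(\gamma-1)$. It is not stabilizing if $\varepsilon\ge1/(\gamma-2)$.

(ii) If a stabilizing local stopping rule halts at iteration $n$ at $x\neq0$, then on the same plant
$$n_{1/\gamma}(x)\le n+\lceil\gamma\rceil+\Big\lceil\gamma\ln\frac{2D_n(x)}{\sigma(x)}\Big\rceil.\qquad\square$$

The tolerance $1/\gamma$ of Granzotto et al. (2020) is thus asymptotically sharp for the local test. Moreover, wherever all residuals are at most $\sigma(x)$, this test halts within $O(\gamma)$ iterations of every stabilizing local stopping rule.

## 5. Illustrative Examples

Table 1 compares (6) with the fixed-horizon condition.

| $\gamma$ | fixed horizon | $b=0$ | $b=1$ | $b=5$ |
|---|---|---|---|---|
| 14 | 37 | 29 | 24 | 17 |
| 100 | 460 | 392 | 352 | 272 |
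| 1000 | 6906 | 6214 | 5810 | 4967 |

*Table 1: Iterations needed to stabilize every plant with a given $\gamma$.*

The first row corresponds to the cubic integrator $x^+=(x_1+u,\,x_2+u^3)$, with $\sigma=|x_1|^3+|x_2|$ and $\ell=\sigma+|u|^3$. For this plant, Granzotto et al. (2020) use $\gamma=14$ and quote an a priori bound of 72 iterations in our count. The best guarantee that a stopping rule can draw from this constant is 29.

The input $u=0$ holds the state at cost $\sigma$, so $D_n\le\frac{13}{12}\sigma$. By Corollary 1, no stabilizing local stopping rule beats (2) with $\varepsilon=1/14$ by more than 25 iterations, at any state of this plant.

Next, consider $x^+=\sqrt q\,x$ with a single input and $\ell=\sigma=|x|^2$. Here $V_n=S_n\sigma$ and $E_n=\gamma q^n\sigma$. Also, $D_n=\sigma$ whenever $\gamma q^n\ge1$. By Theorem 3, every stabilizing local stopping rule must continue until $\gamma q^n<2$, at every nonzero state.

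On this plant, $\mathsf R_{N,0}$ with $N=N^\star(0)$ halts at $n=N-1$. Minimality of $N$ gives $\gamma q^n\ge2q^2$. Hence the constant 2 in Theorem 3(ii) is sharp as $\gamma\to\infty$.

This plant also shows that Theorem 3(ii) needs locality. The global test (2) is stabilizing for every $\varepsilon\in(0,1)$, since it gives the relaxed dynamic programming inequality $V_{n-1}(x^+)\le V_{n-1}(x)-(1-\varepsilon)\ell(x,u)$; see Grüne and Rantzer (2008). With $\varepsilon=q$, it halts here at $n=2$. Global information can therefore save many iterations on a given plant, although it saves none in the worst case.

## 6. Concluding remarks

Under global linear bounds and zero initialization, we have found the exact worst-case number of iterations that a stabilizing rule needs. We have not treated nonlinear comparison functions, randomized rules, or rules that also inspect the model. It also remains open whether rules that are not scale-free can beat the rate $\rho$.

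## 7. Proofs

### 7.1 Proof of Proposition 1

(i) Let $a$ be the last stage cost of an optimal $n$-stage sequence from $x$, incurred at state $z$. Dropping that stage gives $V_{n-1}(x)\le V_n(x)-a$, so $a\le r_n(x)$. Also $V_\infty(z)\le\gamma\sigma(z)\le\gamma a$. Replacing the last stage by an optimal infinite sequence gives
$$V_\infty(x)\le V_n(x)+(\gamma-1)a\le V_{n-1}(x)+\gamma r_n(x).$$
Rearranging gives the contraction. Iterating it gives $V_\infty-V_n\le q^nV_\infty$, which is the last claim.

(ii) The first inequality follows from optimality. Let $y:=f(x,u)$ and $g:=V_\infty(y)-V_{n-1}(y)$. By (1), $V_{k-1}(y)\ge V_k(x)-\ell(x,u)$, with equality at $k=n$. For $1\le k<n$, item (i) then yields
$$g\le q^{n-k}\big(V_\infty(y)-V_{k-1}(y)\big)\le q^{n-k}\big(g+V_n(x)-V_k(x)\big).$$
Hence $g\le E_n(x)$. Finally, $\ell(x,u)+V_\infty(y)=V_n(x)+g$. $\blacksquare$

### 7.2 Proof of Theorem 2(i) and of sufficiency in Theorem 1

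We first record properties of the weights that hold whether or not (5) does. Since $q<\lambda\le1$, we have $(1-\lambda)\gamma<1$. For $K<i\le N$,
$$c_i-c_{i-1}=\lambda^{i-1-K}\big(1-(1-\lambda)S_K\big)>0.$$
Moreover, $c_N$ is the left side of (3) evaluated at $\lambda$. Therefore
$$0=c_0<c_1<\dots<c_N\le\gamma,\qquad 1+qc_{i-1}\le c_i\le1+\lambda c_{i-1}\quad(1\le i\le N),\tag{7}$$
and $c_N=\gamma$ exactly when $\rho\le1$.

Now assume (5), so that $\lambda=\rho<1$ and $c_N=\gamma$. Let $n$ be the index returned at $x\ne0$. Then $K'<n\le N$, and we claim that
$$V_n(x)\le c_nW(x).\tag{8}$$
For $n<N$, this holds by construction. If $n=N$, then $W(x)$ equals $\sigma(x)$ or $V_{K'}(x)/c_{K'}$, where $c_{K'}=S_{K'}$. The Standing Assumption in the first case, and Proposition 1(i) in the second, give $V_N(x)\le V_\infty(x)\le\gamma W(x)$. This proves (8).

Let $u$ be greedy at iteration $n$. Write $\ell=\ell(x,u)$ and $W=W(x)$, and note that $\ell\ge\sigma(x)\ge W$. Using (8), $c_n=1+\rho c_{n-1}$ and $c_{n-1}\le\gamma<1/(1-\rho)$, we obtain
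$$W(x^+)\le\frac{V_{n-1}(x^+)}{c_{n-1}}\le\frac{c_nW-\ell}{c_{n-1}}=\rho W-\frac{\ell-W}{c_{n-1}}\le W-(1-\rho)\ell\le\rho W.$$
Thus $W(x_t)\le\rho^tW(x_0)$, and summation gives $V^{\rm run}\le W(x_0)/(1-\rho)$. Since $\sigma/\gamma\le W\le\sigma$, the first two bounds follow, and the rule is stabilizing.

The third bound follows from $V_\infty\ge V_{N-1}\ge c_{N-1}W$ and $\frac1{1-\rho}-c_{N-1}=w/\rho$. $\blacksquare$

### 7.3 Plants defined by graphs

In our counterexamples, an input is a pair $u=(z,a)$, with $f(x,u)=z$ and $\ell(x,u)=a$. We call it an *edge* from $x$ to $z$ of cost $a$. Every set $\mathcal U(x)$ contains the *exit* $(0,\gamma\sigma(x))$. At countably many nonzero states, called *nodes*, it contains finitely many further edges, each of cost at least $\sigma(x)$.

Every such plant satisfies the Standing Assumption. The exit gives $V_\infty\le\gamma\sigma$. The minima are attained because the admissible sequences from a state form a compact set in the product of discrete topologies, on which the cost is lower semicontinuous.

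Each ray from the origin meets each positive level set of $\sigma$. As $n_x\ge2$, we can always choose a new node with a prescribed value of $\sigma$.

Let $y$ be a node. Let $0=w_0\le w_1\le\cdots$ be eventually constant with limit $w_\infty$, and suppose that
$$\sigma(y)\le w_1,\qquad w_\infty\le\gamma\sigma(y),\qquad w_\infty-w_{i-1}\le\gamma(w_i-w_{i-1})\quad(i\ge1).\tag{9}$$
The increments are then positive until the limit is reached. A *branch at $y$ with cumulative costs $(w_i)$* is a path from $y$ to the origin through new nodes, whose $i$th edge costs $w_i-w_{i-1}$. At each new node, $\sigma$ equals the cost of the outgoing path edge.

By (9), no exit is cheaper than the rest of the path. Hence the first edge of the branch contributes exactly $w_i$ to the minimum defining $V_i(y)$, and the exit at $y$ contributes no less.

### 7.4 Proof of necessity in Theorem 1 and of Theorem 2(ii)

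Fix a rule with budget $N$ and rollback $b$. Assume that $\lambda=1$ or that the rule is scale-free. We construct a plant and a solution with
$$\sigma(x_t)\ge\lambda^t\sigma(x_0)>0\quad\text{for all }t.\tag{10}$$
By (4), the case $\lambda=1$ proves necessity in Theorem 1. The case $\lambda=\rho<1$ proves Theorem 2(ii), since $\ell\ge\sigma$ and $V_\infty\le\gamma\sigma$.

Let $\eta:=\min\{1,(\gamma-c_N)/2\}$, and set $c_i:=c_\infty:=c_N+\eta$ for $i>N$. We have $\eta>0$ exactly when $\gamma q^K>m$. In that case $\lambda=1$ and $c_\infty<\gamma$. In all cases, (7) and $(1-\lambda)\gamma<1$ give
$$c_p\le\min\{1+\lambda c_{p-1},\,c_\infty\}\quad(p\ge1),\qquad\text{with equality for }p>K.\tag{11}$$

**The test plant.** For each $d\in\{0,\dots,K\}$ and each $s$ in the set $\{1,\lambda,\lambda^2,\dots\}$, take a node $y(d,s)$ with $\sigma=sq^d$. When $\lambda=1$, there is only one value of $s$. Give this node

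- (a) a branch with cumulative costs $s(c_{d+i}-c_d)$ for $d+i\le K$, and $s(\gamma-c_d)$ afterwards;
- (b) an edge to $y(d,\lambda s)$ of cost $s(1+\lambda c_d-c_d)$;
- (c) an edge to the origin of cost $s(c_\infty-c_d)$.

The branch satisfies (9), because $\gamma-c_p=\gamma q^p$ for $p\le K$. By (7), edges (b) and (c) cost at least $s(c_{d+1}-c_d)\ge sq^d$.

At node $y(d,s)$, we call $p=d+i$ the *position* of iteration $i$. We say that a cost $s(z-c_d)$ has *score* $z$. The score of an edge is that of its contribution to (1).

We claim that $V_i(y(d,s))$ has score $c_p$. This holds for $i=0$. If it holds for $i-1$, the scores at iteration $i$ are as follows.

| edge | (a) | (b) | (c) | exit |
|---|---|---|---|---|
| score | $c_p$ if $p\le K$, otherwise $\gamma$ | $1+\lambda c_{p-1}$ | $c_\infty$ | $\gamma$ |

Their minimum is $c_p$ by (11), which proves the claim.

Let $n_d$ be the index that the rule returns at $y(d,s)$. By our assumption, it does not depend on $s$. From now on, let $d$ be the smallest index with $d+n_d>K$. It exists because $n_K\ge1$.

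**Case 1: $d+n_d\le N$.** At the returned position, edge (b) is greedy. Following it forever gives (10). If $\eta>0$, it is the only greedy edge and is a loop, so no solution from $y(d,1)$ converges.

**Case 2: $d+n_d>N$.** Since $n_0\le N$, we have $d\ge1$. By minimality, $d-1+n_{d-1}\le K$. Write
$$A_s:=y(d,s),\qquad B_s:=y(d-1,s),\qquad \bar c:=c_{N-2}+\eta.$$
For every $s$, modify the plant as follows.

- At $B_s$, replace the first edge of branch (a) by an edge (a′) to $A_s$ of cost $sq^{d-1}$. Keep the remaining nodes and edges of that branch.
- At $B_s$, lower the cost of edge (c) to $s(\bar c-c_{d-1})$.
- At $A_s$, replace edge (c) by an edge (c′) to $B_{\lambda^2s}$ of cost $s(1+\lambda+\lambda^2c_{d-1}-c_d)$.

By (7) and $d\le K\le N-2$, each new cost is at least the value of $\sigma$ at its starting node.

We claim that the value at position $p$ now has score $c_p$ at $A_s$, and score $\min\{c_p,\bar c\}$ at $B_s$. This holds at iteration 0, and we proceed by induction.

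At $B_s$, edge (a′) has score $c_p$, edge (c) has score $\bar c$, and the exit has score $\gamma$. Edge (b) has score $1+\lambda\min\{c_{p-1},\bar c\}\ge\min\{c_p,\bar c\}$. The minimum is as claimed.

At $A_s$, the scores of (a), (b) and the exit are unchanged. Since $\lambda^2\eta=\eta$, edge (c′) has score
$$1+\lambda+\lambda^2\min\{c_{p-2},\bar c\}=\min\{1+\lambda+\lambda^2c_{p-2},\,c_\infty\}.$$
By (11), this is at least $c_p$, with equality for $p\ge K+2$. For $p\le K$ the score $c_p$ is attained by (a), and for $p=K+1$ by (b). This proves the claim.

No other state has an edge into the nodes $A_s$ or $B_s$, so the values at all other states are unchanged. The values at $B_s$ are unchanged up to position $N-2$. Consequently, *the functions $V_1,\dots,V_{N-d-1}$ are the same in both plants, on the whole state space.* This constrains the rule at both kinds of node.

- At $B_s$, it had halted by iteration $n_{d-1}+b\le K-d+1+b=N-d-1$. It therefore returns the same index as before. The position is at most $K$, so (a′) is greedy.
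- At $A_s$, it had not halted by iteration $N-d-1$. It therefore now returns an index $n\ge N-d-b$. The position is at least $K+2$, so (c′) is greedy.

Hence $A_1,B_{\lambda^2},A_{\lambda^2},B_{\lambda^4},\dots$ is a solution. It satisfies (10), because
$$\sigma(A_{\lambda^2s})=\lambda^2\sigma(A_s),\qquad\sigma(B_{\lambda^2s})=(\lambda^2/q)\,\sigma(A_s)\ge\lambda\sigma(A_s).$$

Finally, suppose that $\eta>0$. Then $\gamma>c_\infty$ and $\bar c>c_K$. At the returned indices, only (b) and (c′) can be greedy at $A_1$, and only (a′) and (b) at $B_1$. Every solution from $A_1$ therefore stays in $\{A_1,B_1\}$. Together with Case 1, this proves the last assertion of Theorem 1. $\blacksquare$

### 7.5 Proof of Theorem 3

(i) The rule halts because $E_n\le(\gamma-1)r_n\to0$. Proposition 1(ii) gives
$$V_\infty(x^+)\le V_\infty(x)-(1-\theta)\ell(x,u).$$
Both bounds follow, since $\ell\ge\sigma$ and $\sigma\le V_\infty\le\gamma\sigma$.

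(ii) Fix a stabilizing local stopping rule. Suppose that it halts at iteration $n$ at a state $x\neq0$ of some plant, and write $v_k:=V_k(x)$. Call this stop *premature* if there is $D>0$ such that, for $1\le k\le n$,
$$v_k-v_{k-1}\le D,\qquad v_n-v_1\le(\gamma-2)D,\qquad v_n-v_k\ge2D(q^{k-n}-1).\tag{12}$$
A stop with $n=1$ is premature, with $D=v_1$. A stop with $E_n(x)\ge2D_n(x)$ is premature, with $D=D_n(x)$. By Proposition 1(ii), it suffices to show that no stop is premature.

Suppose otherwise, and take a premature stop with the least $n$ among all plants and states. Build a new plant in which $x$ has a branch with cumulative costs $\bar v_i:=v_{\min\{i,n\}}$. Conditions (9) follow from the Standing Assumption and Proposition 1(i) for the original plant.

If $n=1$, add a loop at $x$ of cost $v_1$. By locality, the rule still halts at iteration 1. The loop is greedy, which contradicts convergence.

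Now let $n\ge2$. Put $U:=v_n+2D$ and
$$h_k:=\min\{kD,\ U-2Dq^{k-n}\}\quad(1\le k\le n),\qquad h_k:=U\quad(k>n).$$
By (12), for $1\le k\le n$,
$$h_k\ge v_k,\qquad h_n=v_n,\qquad 2D\le U-h_k\le U-v_1\le\gamma D.$$
We claim that
$$\frac{U-h_k}{\gamma}\le h_{k+1}-h_k\le D\qquad(1\le k<n).\tag{13}$$

The left inequality says that $U-h_{k+1}\le q(U-h_k)$. Now $U-h_{k+1}$ is the larger of $U-(k+1)D$ and $2Dq^{k+1-n}$. The first is at most $U-h_k-D\le q(U-h_k)$. The second is at most $q(U-h_k)$ by the definition of $h_k$.

The right inequality is immediate if $h_k=kD$. Otherwise $U-h_k=2Dq^{k-n}$, so $U-h_{k+1}\ge q(U-h_k)$. The increment is then at most $(U-h_k)/\gamma\le D$. This proves (13).

Add a node $y$ with $\sigma(y)=h_2-h_1>0$, and give it a branch with cumulative costs $w_i:=h_{i+1}-h_1$. Conditions (9) follow from (13). Add also

- an edge from $x$ to $y$ of cost $h_1\ge v_1\ge\sigma(x)$;
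- an edge from $y$ to $x$ of cost $2D-h_1\ge D\ge\sigma(y)$.

By induction on $i\ge1$, the new plant has
$$V_i(x)=\bar v_i,\qquad V_i(y)=\min\{w_i,\ 2D-h_1+\bar v_{i-1}\}.\tag{14}$$
Indeed, the formula at $y$ follows from that at $x$ for $i-1$. The edge from $x$ to $y$ contributes $h_1$ when $i=1$, and $\min\{h_i,\,2D+\bar v_{i-2}\}$ when $i\ge2$. This is at least $\bar v_i$, with equality at $i=n$.

By locality, the rule still halts at iteration $n$ at $x$, where the edge to $y$ is greedy. Let $n'$ be its halting iteration at $y$. The edge back to $x$ cannot be greedy at iteration $n'$, since $x,y,x,y,\dots$ would then be a solution. Thus
$$V_{n'}(y)=w_{n'}<2D-h_1+\bar v_{n'-1}.$$
As $w_i=2D-h_1+v_n$ for $i\ge n$, this forces $n'<n$.

We now check that the stop at $y$ satisfies (12) with the same $D$. Write $v'_k:=V_k(y)$. Then $v'_k\le w_k$, with equality at $k=1$ and at $k=n'$.

- We have $v'_1\le D$. On $1\le i\le n'$, both sequences in the minimum in (14) have increments at most $D$. So does their minimum.
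- We have $v'_{n'}-v'_1=h_{n'+1}-h_2\le v_n-v_1\le(\gamma-2)D$.
- For $1\le k\le n'$, iterating the left inequality in (13) gives
$$v'_{n'}-v'_k\ge h_{n'+1}-h_{k+1}\ge(q^{k-n'}-1)(U-h_{n'+1})\ge2D(q^{k-n'}-1).$$

The stop at $y$ is therefore premature. Since $n'<n$, this contradicts the minimality of $n$. $\blacksquare$

### 7.6 Proof of Corollary 1

(i) Let $0<\varepsilon<1/(\gamma-1)$ and $x\ne0$. Since $r_1\ge\sigma$ and $r_n\to0$, the index $n=n_\varepsilon(x)$ is finite and at least 2. Moreover, $E_n(x)\le(\gamma-1)\varepsilon\sigma(x)$. The proof of Theorem 3(i) applies with $\theta=(\gamma-1)\varepsilon$.

Now let $\varepsilon\ge a:=1/(\gamma-2)$. Take nodes $x$ and $y$ with $\sigma(x)=1$ and $\sigma(y)=a$. Add edges $x\to y$ of cost 1, $y\to x$ of cost $a$, and $x\to0$ of cost $1+a$.

Then $V_1(x)=1$ and $V_2(x)=1+a$. So $n_\varepsilon(x)\le2$, and $x\to y$ is greedy at that iteration. At $y$, the edge to $x$ contributes at most $1+2a=\gamma a$, so it is greedy at every iteration. Hence $x,y,x,y,\dots$ is a solution.

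(ii) Let $j:=\lceil\gamma\ln(2D_n(x)/\sigma(x))\rceil$. Theorem 3(ii), Proposition 1(i) and $q\le e^{-1/\gamma}$ give
$$V_\infty(x)-V_{n+j}(x)\le2q^jD_n(x)\le\sigma(x).$$
The next $\lceil\gamma\rceil$ residuals therefore sum to at most $\sigma(x)$. One of them is at most $\sigma(x)/\gamma$. $\blacksquare$

## References

M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz. When to stop value iteration: stability and near-optimality versus computation. arXiv:2011.10167, 2020.

M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz. Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees. arXiv:2606.23229, 2026.

L. Grüne. Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems. *SIAM Journal on Control and Optimization*, 48:1206–1228, 2009.

L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann. Analysis of unconstrained nonlinear MPC schemes with time varying control horizon. *SIAM Journal on Control and Optimization*, 48:4938–4962, 2010.

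L. Grüne and A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Transactions on Automatic Control*, 53:2100–2111, 2008.

T. Jahn and J. Pannek. Stability of constrained adaptive model predictive control algorithms. arXiv:1105.3266, 2011.

J. Köhler, M. N. Zeilinger, and L. Grüne. Stability and performance analysis of NMPC: detectable stage costs and general terminal costs. *IEEE Transactions on Automatic Control*, 2023. arXiv:2110.11021.

B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Transactions on Automatic Control*, 51:1249–1260, 2006.

B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *Advances in Neural Information Processing Systems*, 2012.
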